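# A Square-Root Law for the Privacy of Feature Anchors in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based federated learning (FL) methods publish the mean feature of each category, on the grounds that an average is hard to invert. We determine how many samples must be averaged for this to hold against low-degree polynomial attacks, a standard restricted model of efficient computation. For an anchor of dimension $d$, about $\sqrt d$ samples suffice, and in general this many are needed. The guarantee uses no added noise, allows every sample its own distribution, and assumes only a moment bound on one-dimensional projections of the features. We verify this bound for polynomial networks with arbitrary weights and for a ReLU layer with incoherent weights. For random ReLU features, we exhibit a polynomially wide range in which exhaustive search recovers a sample while every low-degree attack fails. The proof builds a decoy: a small statistic of the other samples that has the same covariance as the private attribute with every low-degree attack.

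## I. Introduction

Federated learning trains a model on data that stay with their owners. To cope with heterogeneous clients, Ye et al. [1] proposed FedFM, which shares one *anchor* per category, namely the average of that category's feature vectors. FedProto [2] and CCVR [3] share similar statistics. Ye et al. argue that anchors are safe because a single feature may be invertible, whereas an average of many features is difficult to invert.

This argument cannot rest on a lack of information alone. For an analytic non-polynomial activation and almost all weights and biases, the summed outputs of $2nD+1$ neurons determine any multiset of $n$ points in $\mathbb R^D$ [4]. For wide anchors, any protection must therefore be computational. This leaves a basic question: **how many samples must be averaged before efficient attacks fail?**

We answer it for attacks that are polynomials of degree at most $r$ in the anchor. The coefficients may depend arbitrarily on the network, the data distributions and the attacker's side information. Logarithmic degree already captures typical spectral methods, and this model matches the best known efficient algorithms for many estimation problems [5]–[7]. Our bound extends to degrees that grow as a small power of $n$.

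Our main contributions are as follows:

1. We prove that once a sample is averaged with $n$ others, its squared correlation with any degree-$r$ attack is at most $\sqrt d/n$ times a polynomial in $r$ and a moment constant (Theorem 1).
2. We verify the moment condition for polynomial networks and ReLU layers, even when the attacker knows enough to single out the target (Corollary 1).
3. We show that $\sqrt d$ is optimal up to polylogarithmic factors (Theorem 2). For random ReLU features, we give an efficient attack whose exponent in $n$ matches the guarantee, and an exhaustive attack that works well inside the protected range (Theorem 3).

Section II reviews related work and Section III defines leakage. Section IV constructs the decoy. Section V gives the privacy analysis and Section VI gives the attacks. All proofs are in the Appendix.

## II. Related Work

### A. Reconstruction and Statistical Privacy

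Amir et al. [4] proved the injectivity result above. Iurada et al. [9] and Tansley et al. [10] study reconstruction from the parameters of wide models, and Wang et al. [11] reconstruct samples from a gradient by tensor decomposition. Malicious weights can isolate individual samples [12]. An attacker who already holds an entire record can often test its membership once the number of released statistics exceeds the number of samples [13].

Differential privacy prevents reconstruction by adding noise; see [14] for a sharp transition. Noiseless privacy [15] uses the randomness of the other records instead. Both kinds of guarantee are information-theoretic, so they cannot apply when the anchor determines the data.

### B. Low-Degree Lower Bounds

Schramm and Wein [5] bound low-degree estimation under additive Gaussian noise through joint cumulants. The closest work to ours is by Wein [6]. He shows that low-degree polynomials cannot recover a component of a random order-$k$ tensor with Boolean components when the rank is well above $D^{k/2}$. This concerns the feature map $x\mapsto x^{\otimes k}$, and the threshold is expressed through the size of the full tensor. Kunisky, Moore and Wein [8] study when a sum of rank-one tensors can be distinguished from a Gaussian tensor.

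We take from [6], [7] the idea of a dual certificate built from the underlying independent variables. The series $\gamma$ below generates the cumulants used in [5]. Our new ingredient is a multilinear norm, based on the Schatten 4-norm, that controls the certificate without any algebraic structure in the features. Table I compares the results.

**Table I. Related work comparisons.**

| Work | Features | Data | Conclusion |
|---|---|---|---|
| [4] | Generic analytic layer | Arbitrary | Identifiable if $d>2nD$ |
| [5] | Arbitrary signal | Added Gaussian noise | Low-degree bound by cumulants |
| [6] | Order-$k$ tensor | Independent Boolean | Low-degree hard if $n\gg D^{k/2}$ |
| This paper | Any, under a moment bound | Independent, heterogeneous | Low-degree hard if $n\gg\sqrt d$ |

## III. Preliminaries

### A. Notations

Fix a feature extractor $\phi$ with values in $\mathbb R^d$. A category contains independent samples $x_0,\dots,x_n$, whose distributions may differ. We call $x_0$ the *target* and the other samples the *crowd*. Up to a known factor, the anchor is
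$$Y=\sum_{i=0}^n\phi(x_i).$$
An *attribute* is any square-integrable function $t(x_0)$, such as a pixel or a diagnosis. The degree-$r$ leakage is
$$\operatorname{Leak}_r=\sup_{t}\ \sup_{\deg P\le r}\operatorname{Corr}\big(t(x_0),P(Y)\big)^2,$$
where correlation with a constant is zero. If $\operatorname{Leak}_r\le\epsilon$, then any reconstruction $\hat x(Y)$ whose coordinates have degree at most $r$ satisfies
$$\mathbb E|\hat x-x_0|^2\ge(1-\epsilon)\,\mathbb E|x_0-\mathbb Ex_0|^2 .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Put
$$X_i=\phi(x_i)-\mathbb E\phi(x_i),\qquad \Sigma_i=\operatorname{Cov}X_i,\qquad \Sigma=\frac1n\sum_{i=1}^n\Sigma_i.$$

### B. Motivation

**The target must be distinguishable.** If all samples have the same law, symmetry bounds the leakage by $1/(n+1)$ for every attack (compare [16]). This holds even when $Y$ reveals the whole dataset, because the attacker cannot tell which sample is the target.

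We therefore let the target's law be the attacker's posterior. For a crowd with common law $\mu$, we say that the attacker has **$h$ bits of side information** if the target's law $\nu$ satisfies $d\nu/d\mu\le2^h$. For example, the attacker may know that the target lies in a set of probability $2^{-h}$. For $h\ge2\log_2n$, that set is unlikely to contain anyone else.

**The crowd is not Gaussian noise.** When $Y$ determines its summands, the crowd's sum cannot be replaced by a Gaussian vector through a central limit theorem. We work with its actual moments.

## IV. Methodology

### A. The Decoy Statistic

Let $\mathbb Et=0$ and $\mathbb Et^2=1$. We seek a function $Z$ of the crowd alone such that
$$\mathbb E[t\,P(Y)]=\mathbb E[Z\,P(Y)]\qquad\text{whenever }\deg P\le r. \tag{1}$$
Applying Cauchy–Schwarz to the centered $P$ then gives $\operatorname{Corr}(t,P(Y))^2\le\mathbb EZ^2$.

We compute with polynomials in $\theta\in\mathbb R^d$ *modulo terms of degree above $r$*. In this ring, $\mathbb E[We^{\langle\theta,X\rangle}]$ means $\sum_{b\le r}\mathbb E[W\langle\theta,X\rangle^b]/b!$. Define
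$$M_i=\mathbb E[e^{\langle\theta,X_i\rangle}],\qquad \chi_i=\frac{\mathbb E[X_ie^{\langle\theta,X_i\rangle}]}{M_i},\qquad \gamma=\frac{\mathbb E[t\,e^{\langle\theta,X_0\rangle}]}{M_0}.$$
Partition the crowd into groups $G_1,\dots,G_r$ such that each $B_l=\sum_{i\in G_l}\Sigma_i$ is invertible. Set
$$U_l=B_l^{-1}\sum_{i\in G_l}X_i,\qquad \psi_l=B_l^{-1}\sum_{i\in G_l}\chi_i .$$
Each $\psi_l$ equals $\theta$ plus terms of degree at least two.

**Lemma 1.** *Suppose that all $X_i$ have $2r$ moments. If $j$-linear forms $H_j$ satisfy*
$$\sum_{j=1}^rH_j(\psi_1,\dots,\psi_j)=\gamma, \tag{2}$$
*then $Z=\sum_{j=1}^rH_j(U_1,\dots,U_j)$ satisfies (1).*

### B. A Norm for Solving (2)

Solving (2) requires repeated substitution of moment tensors into one another. We need a norm in which these substitutions cost no power of $d$.

Let $\|A\|_{S_4}=\|AA^\top\|_F^{1/2}$ be the Schatten 4-norm. Identify a $b$-linear map $T:(\mathbb R^d)^b\to\mathbb R^q$ with a $q\times d^b$ matrix, and define
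$$\|T\|_\star=\sup\big\{\|T(A_1\otimes\cdots\otimes A_b)\|_{S_4}:\ \|A_l\|_{S_4}\le1\text{ for all }l\big\}.$$
Each $A_l$ has $d$ rows and any finite number of columns.

**Lemma 2.** *This defines a norm with $\|T\|_\star\le\|T\|_{\rm op}$, and*
$$\|T\otimes T'\|_\star\le\|T\|_\star\|T'\|_\star,\qquad \|T(T_1\otimes\cdots\otimes T_b)\|_\star\le\|T\|_\star\prod_l\|T_l\|_\star .$$
*A scalar $j$-linear form satisfies $\|H\|_F\le d^{j/4}\|H\|_\star$.*

The last inequality explains the threshold. Each argument of $H_j$ contributes a factor $\sqrt d$ to $\mathbb EZ^2$, while each $U_l$ has covariance of order $r/n$.

## V. Privacy Analysis

### A. The General Bound

Our one assumption says that, in every direction, each sample's fluctuations are controlled by the crowd's variance.

**Assumption 1 (Bounded moments).** *For some $\Lambda\ge1$, all $\theta\in\mathbb R^d$ and all $0\le i\le n$,*
$$\|\langle\theta,X_i\rangle\|_{2r}\le\Lambda\sqrt{\theta^\top\Sigma\theta}.$$

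Under this assumption, every $X_i$ lies in the range of $\Sigma$. Restricting to that range can only decrease $d$, and invertible affine maps preserve degree. We may therefore take $\Sigma=I$, as we do in the next two lemmas.

**Lemma 3.** *Let $X$ be any $X_i$, let $1\le b\le r$, and let $W$ be a scalar random variable with $\|W\|_2\le1$. The multilinear maps*
$$(\theta_1,\dots,\theta_b)\mapsto\mathbb E\Big[W\prod_l\langle\theta_l,X\rangle\Big],\qquad (\theta_1,\dots,\theta_b)\mapsto\mathbb E\Big[X\prod_l\langle\theta_l,X\rangle\Big]$$
*have $\star$-norm at most $\Lambda^b$ and $\Lambda^{b+1}$, respectively.*

**Lemma 4.** *If $n\ge2304\Lambda^6r^3\sqrt d$, then the groups can be chosen with $|G_l|\le2n/r$ and $B_l\succeq\frac n{2r}I$ for every $l$.*

These lemmas give our main result.

**Theorem 1 (Square-root law).** *Under Assumption 1, if $n\ge2304\,\Lambda^6r^3\sqrt d$, then*
$$\operatorname{Leak}_r\le64\,\Lambda^2r\,\frac{\sqrt d}{n}.$$

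### B. Neural Feature Extractors

For polynomial features, the moment bound follows from classical inequalities. For ReLU features we use the next lemma, whose proof adapts the diagram estimate of Taqqu [17].

**Lemma 5.** *Let $x\sim N(0,I_D)$, and let $w_1,\dots,w_d$ be unit vectors with $|\langle w_i,w_j\rangle|\le\varepsilon$ for $i\ne j$. Let $k\ge1$. Suppose that $|\sigma_j(g)|\le1+|g|$, and that the part of $\sigma_j$ of Hermite degree above $k$ has $L^2$ norm at least $\tau>0$. Let $p\ge2$ be even, with $\varepsilon p\le1/2$ and $d(\varepsilon p)^{k+1}\le1$. Then every $f$ in the span of $1$ and the $\sigma_j(\langle w_j,x\rangle)$ satisfies*
$$\|f\|_p\le5\tau^{-1}(2p)^{k/2+1}\|f\|_2 .$$

**Corollary 1 (Privacy of neural anchors).** *Let the crowd have common law $\mu$, and let the attacker have $h$ bits of side information, for an integer $h\ge1$. Then*
$$\operatorname{Leak}_r\le A\,(r+h)^A\,\frac{\sqrt d}{n}$$
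*in each of the following cases.*

1. *The law $\mu$ is log-concave or uniform on a Boolean cube, and the coordinates of $\phi$ are arbitrary polynomials of degree at most $k$. Here $A$ depends only on $k$.*
2. *We have $\mu=N(0,I_D)$, $n\le D^\beta$ and $\phi_j(x)=\operatorname{ReLU}(\langle w_j,x\rangle+b_j)$, where $|w_j|=1$, $|b_j|\le1$ and $|\langle w_i,w_j\rangle|\le D^{-1/3}$ for $i\ne j$. Here $A$ depends only on $\beta$.*

Thus, if $d\le n^{2-\eta}$ for a fixed $\eta>0$, there is $\delta>0$ such that the leakage vanishes even at degree $n^\delta$ with $n^\delta$ bits of side information. Polynomially many random weight vectors satisfy the incoherence condition with high probability.

### C. Further Discussions

**Other summands.** Adding an independent vector to $Y$ preserves (1), as one sees by conditioning on it. The anchor may therefore also contain noise, or samples that violate Assumption 1.

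**Gradients and tensors.** For a polynomial network with squared loss and a fixed label, the per-sample gradient is a polynomial feature map. Corollary 1 then covers an aggregated gradient, with $d$ the number of parameters.

The proof of Theorem 1 also allows a different map $\phi$ for each sample. Taking multiples of $x^{\otimes k}$ with weights of constant order recovers the threshold $D^{k/2}$ of [6]. It extends that threshold to log-concave components, and lowers it to $\sqrt d$ when only $d$ linear measurements of the tensor are released.

**Scope.** The guarantee has four limits.

- It does not cover all polynomial-time algorithms. Lattice methods can beat low-degree bounds on some noiseless problems [19].
- It is not differential privacy. It does not stop an attacker who knows the whole target record or the whole crowd.
- The extractor must be fixed independently of the samples. Several such extractors can be stacked into one $\phi$, but retraining on the same samples is not covered.
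- We have not verified Assumption 1 for deep ReLU networks.

## VI. Matching Attacks

The first attack shows that Corollary 1 is tight within its own model, up to polylogarithmic factors.

**Theorem 2 (Optimality of the square root).** *Fix $k$, let $n\le\binom Dk$, and put $h=\lceil\log^{15}n\rceil$. For uniform data on $\{\pm1\}^{h+D}$, there are a polynomial extractor of degree at most $2k+1$ with $d=hn^2$, and $h$ bits of side information, such that $\operatorname{Leak}_{\lceil\log n\rceil}\to1$ as $n\to\infty$.*

The next result concerns an ordinary randomly initialized layer. Both attacks use Hermite moments, as in [11], [18].

**Theorem 3 (Attacks on ReLU anchors).** *Fix an integer $k\ge1$ and let $n=D^k$. Let $\phi_j(x)=\operatorname{ReLU}(\langle w_j,x\rangle)$ with independent $w_j\sim N(0,I_D)$. The crowd is standard Gaussian. The target is standard Gaussian conditioned on its first coordinate being at least $\log^3D$, which is $O(\log^6D)$ bits of side information. Each statement below holds with probability $1-o(1)$ as $D\to\infty$.*

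1. *If $d\ge nD^2\log^CD$ for a suitable $C=C(k)$, exhaustive search recovers $x_0$ with relative error $o(1)$.*
2. *Fix $2k+1$ disjoint blocks of $\lfloor(D-1)/(2k+1)\rfloor$ coordinates, excluding the first coordinate. If $d\ge n^2D^2$, a polynomial-time spectral method recovers each block of $x_0$ up to sign, with relative error $o(1)$.*

Up to logarithms, the target is thus recoverable from $d=n^{1+2/k}$ onward. By Corollary 1, it stays hidden from attacks of polylogarithmic degree until $d=n^2$. It is efficiently exposed by $d=n^{2+2/k}$. A factor $D^2$ between the last two bounds remains for this architecture.

## VII. Conclusion

We have given a precise form to the claim that anchors protect samples by averaging. Under a moment condition, about $\sqrt d$ independent samples hide every attribute of a target from low-degree attacks. This holds for heterogeneous data, without added noise, and even when the anchor contains enough information to reconstruct the target. The exponent cannot be improved. The main open problem is to extend the guarantee to extractors trained on the protected samples.

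## Appendix

### A. Proof of Lemma 1

Shifting $Y$ preserves degree, so take $Y=\sum_iX_i$. Put $M=\prod_{i=0}^nM_i$. By independence,
$$\mathbb E[te^{\langle\theta,Y\rangle}]=M\gamma,\qquad \mathbb E\Big[U_l\,e^{\langle\theta,\sum_{i\in G_l}X_i\rangle}\Big]=\psi_l\prod_{i\in G_l}M_i .$$
The groups are independent and $H_j$ is multilinear. Hence
$$\mathbb E\big[H_j(U_1,\dots,U_j)e^{\langle\theta,Y\rangle}\big]=M\,H_j(\psi_1,\dots,\psi_j).$$
Summing over $j$ and using (2) gives $\mathbb E[Ze^{\langle\theta,Y\rangle}]=\mathbb E[te^{\langle\theta,Y\rangle}]$. Comparing coefficients proves (1) for every monomial of degree at most $r$. ∎

### B. Proof of Lemma 2

The Schatten 4-norm is multiplicative under Kronecker products, and $\|TA\|_{S_4}\le\|T\|_{\rm op}\|A\|_{S_4}$. These facts give the first two inequalities.

For the composition inequality, apply each $T_l$ to its own test matrices. The result has $d$ rows and Schatten 4-norm at most $\|T_l\|_\star$. Use these results as test matrices for $T$.

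Finally, $\|I_d\|_{S_4}=d^{1/4}$, so $\|T\|_{S_4}\le d^{b/4}\|T\|_\star$. This shows that the seminorm $\|\cdot\|_\star$ is a norm. It also proves the last claim, since the Schatten 4-norm of a row vector is its Frobenius norm. ∎

### C. Proof of Lemma 3

Let $(W',X')$ be an independent copy of $(W,X)$. For any $d\times d$ matrix $G$, apply Assumption 1 conditionally on $X$, and then Minkowski's inequality:
$$\|X^\top GX'\|_{2r}\le\Lambda\Big\|\sum_a\langle Ge_a,X\rangle^2\Big\|_r^{1/2}\le\Lambda^2\|G\|_F. \tag{3}$$
Given test matrices with $\|A_l\|_{S_4}\le1$, put $V=\bigotimes_lA_l^\top X$, and define $V'$ likewise from $X'$. Then
$$R:=\langle V,V'\rangle=\prod_{l=1}^bX^\top A_lA_l^\top X'.$$
Since $2b\le2r$, Hölder's inequality and (3) give $\|R\|_2\le\Lambda^{2b}$.

For the scalar map,
$$|\mathbb E[WV]|^2=\mathbb E[WW'R]\le\Lambda^{2b}.$$
For the vector map, let $T=\mathbb E[XV^\top]$. Whenever $\|G\|_F=1$,
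$$\langle G,TT^\top\rangle=\mathbb E[(X^\top GX')R]\le\Lambda^{2b+2}.$$
Thus $\|T\|_{S_4}^2=\|TT^\top\|_F\le\Lambda^{2b+2}$. ∎

### D. Proof of Lemma 4

Assign each crowd member independently to a uniformly random group. Then $\mathbb EB_l=(n/r)I$, and each summand lies between $0$ and $\Lambda^2I$. The matrix Chernoff bound [20] and the scalar Chernoff bound give
$$\Pr\Big[\lambda_{\min}(B_l)<\frac n{2r}\Big]\le d\,e^{-n/(8r\Lambda^2)},\qquad \Pr\Big[|G_l|>\frac{2n}r\Big]\le e^{-n/(3r)}.$$
The total failure probability is at most $r(d+1)e^{-288r^2\sqrt d}<1$. ∎

### E. Proof of Theorem 1

Take the groups of Lemma 4, and set
$$\rho=\frac1{24\Lambda^3r},\qquad a=\Lambda\rho\le\frac1{24}.$$
Represent a truncated series $f(\theta)=\sum_{b\le r}f_b(\theta,\dots,\theta)$ by a list of multilinear maps $f_b$, not necessarily symmetric. Give the list the norm
$$N(f)=\sum_b\rho^b\|f_b\|_\star.$$
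Products and substitutions of lists are formed with Kronecker products, dropping orders above $r$. By Lemma 2, $N$ is submultiplicative.

*Step 1: each $\psi_l$ is close to the identity.* The $X_i$ are centered, so Lemma 3 gives $N(M_i-1)\le e^a-1-a\le a^2$. The geometric series then gives $N(1/M_i-1)\le2a^2$. Lemma 3 also gives
$$N(\Sigma_i\theta)\le\Lambda a,\qquad N\big(\mathbb E[X_ie^{\langle\theta,X_i\rangle}]-\Sigma_i\theta\big)\le\Lambda a^2 .$$
Therefore
$$N(\chi_i-\Sigma_i\theta)\le\Lambda a^2(1+2a^2)+2\Lambda a^3\le2\Lambda a^2 .$$
Summing over a group yields
$$N(\psi_l-\theta)\le\frac{2r}n\cdot\frac{2n}r\cdot2\Lambda a^2=\frac\rho{3r}. \tag{4}$$
Since $\mathbb Et=0$, the series $\gamma$ has no constant term, and
$$N(\gamma)\le(e^a-1)(1+2a^2)\le2a.$$

*Step 2: solving (2).* On the finite-dimensional space of scalar lists $H=(H_1,\dots,H_r)$, define the linear map
$$\mathcal SH=\sum_jH_j(\psi_1,\dots,\psi_j).$$
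Expand each argument as $\theta+(\psi_l-\theta)$. Lemma 2 and (4) give
$$N(\mathcal SH-H)\le\sum_j\|H_j\|_\star\,\rho^j\Big[\Big(1+\frac1{3r}\Big)^j-1\Big]\le\frac12N(H).$$
Hence $\mathcal S$ is invertible, and its inverse has norm at most $2$. The list $H=\mathcal S^{-1}\gamma$ solves (2) and has $N(H)\le4a$. By Lemma 2,
$$\|H_j\|_F\le4a\,(d^{1/4}/\rho)^j .$$

*Step 3: the size of the decoy.* The vectors $U_l$ are independent and centered, with $\operatorname{Cov}U_l=B_l^{-1}\preceq(2r/n)I$. The terms of $Z$ are therefore orthogonal, and
$$\mathbb EZ^2\le\sum_{j=1}^r\Big(\frac{2r}n\Big)^j\|H_j\|_F^2\le16a^2\sum_{j\ge1}\xi^j,\qquad \xi=\frac{2r\sqrt d}{n\rho^2}.$$
The hypothesis on $n$ says that $\xi\le1/2$. Thus
$$\mathbb EZ^2\le32a^2\xi=64\Lambda^2r\sqrt d/n.$$
Lemma 1 and Cauchy–Schwarz complete the proof. ∎

### F. Proof of Lemma 5

We use hypercontractivity [21]: for $p\ge2$, a polynomial $f$ of degree at most $k$ in independent Gaussians or uniform signs satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$.

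Put $g_j=\langle w_j,x\rangle$. Let $s_j$ be the part of $\sigma_j$ of Hermite degree above $k$, scaled to unit $L^2$ norm. Decompose $f$ orthogonally as
$$f=f_\le+f_>,\qquad \deg f_\le\le k,\qquad f_>=\sum_j\alpha_js_j(g_j).$$
For $i\ne j$, we have $|\mathbb E[s_i(g_i)s_j(g_j)]|\le\varepsilon^{k+1}\le1/(2d)$. Hence $|\alpha|\le\sqrt2\|f\|_2$. The growth bound on $\sigma_j$ and hypercontractivity give
$$\|s_j\|_{2p}\le Q:=4\tau^{-1}(2p)^{k/2}.$$

Consider at most $p$ distinct indices $j_i$, and let $\mathsf h_m$ be the normalized Hermite polynomials. The diagram formula expresses $\mathbb E\prod_i\mathsf h_{m_i}(g_{j_i})$ as a sum over pairings. Each pairing has $\frac12\sum_im_i$ edges, all joining different indices. Bounding each correlation by $\varepsilon$ gives
$$\Big|\mathbb E\prod_i\mathsf h_{m_i}(g_{j_i})\Big|\le\varepsilon^{\sum m_i/2}\,\mathbb E\prod_i\mathsf h_{m_i}(g)\le\prod_i(\varepsilon p)^{m_i/2},$$
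where $g$ is a single standard Gaussian. The last step uses Hölder's inequality and hypercontractivity.

Now let $F_i\in L^p$ have no Hermite terms below degree $\kappa_i$. Expanding each $F_i$ and applying Cauchy–Schwarz to its coefficients gives
$$\Big|\mathbb E\prod_iF_i(g_{j_i})\Big|\le\prod_i\sqrt2\,\|F_i\|_2\,(\varepsilon p)^{\kappa_i/2}. \tag{5}$$
This holds first for polynomials. It extends to $L^p$ because polynomials are dense and each Hermite coefficient is continuous on $L^p$.

Expand $\mathbb Ef_>^p$, and group its terms by the partition of the $p$ positions into equal indices. Apply (5) with $F_i$ a power of $s_{j_i}$, and sum over the index of each block.

- A singleton block contributes at most $\sqrt2(\varepsilon p)^{(k+1)/2}\sum_j|\alpha_j|\le\sqrt2|\alpha|$.
- A block of size $b\ge2$ contributes at most $\sqrt2Q^b\sum_j|\alpha_j|^b\le\sqrt2(Q|\alpha|)^b$.

There are at most $p^p$ partitions, so $\|f_>\|_p\le\sqrt2pQ|\alpha|\le2pQ\|f\|_2$. Adding $\|f_\le\|_p\le p^{k/2}\|f\|_2$ and using $\tau\le2$ proves the lemma. ∎

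### G. Proof of Corollary 1

Let $p=2(r+h)$. Suppose that $\|f\|_{L^p(\mu)}\le K\|f\|_{L^2(\mu)}$ for all affine functions $f$ of $\phi$. Then
$$\|f-\mathbb E_\nu f\|_{L^{2r}(\nu)}\le2\|f-\mathbb E_\mu f\|_{L^p(\nu)}\le2\cdot2^{h/p}K\sqrt{\operatorname{Var}_\mu f}.$$
So Assumption 1 holds with $\Lambda=4K$. Leakage never exceeds one, so Theorem 1 implies, for every $n$,
$$\operatorname{Leak}_r\le2304(4K)^6r^3\sqrt d/n.$$
It remains to bound $K$ by a polynomial in $p$.

In case 1, we can take $K=p^{k/2}$ on the cube [21]. For log-concave laws we can take $K=(Cp)^k$, with $C$ universal [22].

In case 2, take $A\ge\max(1,12\beta)$. The claim is trivial unless $d\le D^{2\beta}$ and $r+h\le D^{1/12}$. In that case $4\le p\le D^{1/6}$, and Lemma 5 applies with $\varepsilon=D^{-1/3}$ and $k=\lceil12\beta\rceil$. The norm of the Hermite tail of $\operatorname{ReLU}(g+b)$ is positive and continuous in $b\in[-1,1]$. Hence $\tau$ can be chosen to depend only on $\beta$. ∎

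### H. Proof of Theorem 2

Here and in Appendix I we use the matrix Bernstein inequality [20]. Let $A_i$ be independent centered matrices with both dimensions at most $m$ and $\|A_i\|_{\rm op}\le R$. If $\sum\mathbb EA_iA_i^\top$ and $\sum\mathbb EA_i^\top A_i$ have operator norm at most $s^2$, then
$$\Pr\Big[\Big\|\sum_iA_i\Big\|_{\rm op}\ge\delta\Big]\le2m\exp\Big(-\frac{\delta^2}{2s^2+2R\delta/3}\Big).$$

Write a sample as $(e,u)\in\{\pm1\}^h\times\{\pm1\}^D$. Let $v(u)$ list $n$ distinct multilinear monomials of degree $k$. The features are the entries of the $h$ matrices $e[l]\,v(u)v(u)^\top$. The attacker knows that the target has $e=(1,\dots,1)$.

Averaging the $h$ matrices in $Y$ and dividing by $n$ gives
$$J=\Pi_0+B,\qquad B=\sum_{i=1}^nc_i\Pi_i,\qquad \Pi_i=\frac{v(u_i)v(u_i)^\top}n.$$
Each $\Pi_i$ is a rank-one projection with mean $I/n$, and each $c_i$ is an independent average of $h$ signs.

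By Hoeffding's inequality, all $|c_i|\le\log^{-5}n$ except with probability $e^{-\Omega(\log^5n)}$. Truncate the $c_i$ symmetrically at this level and apply Bernstein's inequality with $s^2=1/h$. We obtain $\|B\|_{\rm op}\le\delta:=\log^{-2}n$, except with probability $e^{-\Omega(\log^3n)}$.

Let $r=\lceil\log n\rceil$. Every word in the expansion of $(\Pi_0+B)^r$ that contains $\Pi_0$ has rank at most one. On the good event,
$$\|J^r-\Pi_0\|_F\le(1+\delta)^r-1+\sqrt n\,\delta^r=o(1).$$
Off that event, the same norm is at most $e^{O(\log^2n)}$. Hence $\mathbb E\|J^r-\Pi_0\|_F^2=o(1)$.

It follows that for some $a\ne b$, the degree-$r$ polynomial $n(J^r)_{ab}$ estimates $v_a(u_0)v_b(u_0)$ with mean squared error $o(1)$. This attribute has mean zero and variance one, so the leakage tends to one. ∎

### I. Proof of Theorem 3

Constants may depend on $k$. Discard surplus features so that $d$ is polynomial in $D$. Write $\bar x=x/|x|$, and let $x[1]$ be the first coordinate of $x$. At every $w_j$, the attacker knows the value of
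$$z(w)=\sum_{i=0}^n\operatorname{ReLU}(\langle w,x_i\rangle)-\frac{n|w|}{\sqrt{2\pi}}.$$
Let $\mathrm{He}_\alpha$ be the monic multivariate Hermite polynomials in any orthonormal basis. Gaussian integration by parts gives
$$\mathbb E_w\big[\mathrm{He}_\alpha(w)\operatorname{ReLU}(\langle w,x\rangle)\big]=c_{|\alpha|}\,|x|\,\bar x^\alpha, \tag{6}$$
where $c_\ell=\mathrm{He}_{\ell-2}(0)/\sqrt{2\pi}\ne0$ for even $\ell\ge2$. Our test functions are odd in $w[1]$, so the radial term of $z$ contributes nothing to their means.

*Truncation.* Gaussian concentration shows that the conditions
$$|z(w)|\le\sqrt{nD}\log D,\qquad |w[1]|\le\log D,\qquad |w|\le2\sqrt D \tag{7}$$
fail with joint probability $e^{-\Omega(\log^2D)}$ over $w$ and the data. By Markov's inequality, a bound of the same form holds conditionally on the data, with probability $1-o(1)$. We may therefore insert the indicator of (7) into every summand below. With high probability this changes no summand, and by Cauchy–Schwarz it changes each mean by $D^{-\omega(1)}$.

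With probability $1-o(1)$, the data also have the following properties:

- $|x_i|=(1+o(1))\sqrt D$ for all $i$;
- $|\langle\bar x_i,\bar x_{i'}\rangle|\le D^{-1/3}$ for $i\ne i'$;
- $|x_i[1]|\le\log D$ for $i\ge1$, and $\log^3D\le x_0[1]\le2\log^3D$.

*Part 1.* Let $q=3k$. For unit vectors $u\perp e_1$, define
$$S(u)=\frac1{d\,c_{2q+2}}\sum_jz(w_j)\,w_j[1]\,\mathrm{He}_{2q+1}\big(\operatorname{clip}\langle w_j,u\rangle\big),$$
where clip truncates to $[-\log D,\log D]$. By (6), the mean of $S(u)$ given the data is
$$\sum_{i=0}^nx_i[1]\langle u,\bar x_i\rangle^{2q+1}+o(1).$$
The Gram matrix of the tensors $\bar x_i^{\otimes q}$ has norm at most $1+nD^{-q/3}=2$. Thus $\sum_i\langle u,\bar x_i\rangle^{2q}\le2$, and the crowd contributes at most $2\log D$ in absolute value.

Under (7), each summand is bounded by $\sqrt{nD}\log^{O(1)}D$ and is $D^{O(1)}$-Lipschitz in $u$. Apply Hoeffding's inequality on a net with $e^{O(D\log D)}$ points. The uniform deviation of $S$ from its mean is at most $\sqrt{nD^2/d}\,\log^{O(1)}D$, which is at most one for large $C$. Therefore, uniformly in $u$,
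$$S(u)=x_0[1]\langle u,\bar x_0\rangle^{2q+1}+O(\log D).$$
Since $\bar x_0[1]=o(1)$, a maximizer $u$ has $\langle u,\bar x_0\rangle=1-o(1)$. The attacker outputs $\sqrt D\,u$.

*Part 2.* Let $D_0$ be the block size. Let $v(x)$ be the Kronecker product of the first $k$ blocks of $x$, and let $v'(x)$ be that of the other $k+1$ blocks. Form
$$J=\frac1{d\,c_{2k+2}}\sum_jz(w_j)\,w_j[1]\,v(w_j)v'(w_j)^\top .$$
Each entry of $w[1]v(w)v'(w)^\top$ is a multilinear monomial of degree $2k+2$. By (6),
$$\mathbb E[J\mid\text{data}]=\sum_{i=0}^nx_i[1]\,v(\bar x_i)v'(\bar x_i)^\top .$$
With high probability, each block of $x_0$ has norm $(1+o(1))\sqrt{D_0}$. The target's term then has rank one and norm $\Theta(\log^3D)$.

The crowd's terms are independent and odd in $x_i[1]$, and their norms are at most $|x_i[1]|$. The directions of $v(x_i)$ and $v'(x_i)$ are isotropic and independent of $x_i[1]$. The matrix variance is therefore at most $n/D_0^k=O(1)$. After truncating $x_i[1]$ at $\log D$, Bernstein's inequality bounds the crowd's sum by $O(\log^2D)$.

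For the sampling error, use (7) and the identities $\mathbb E[v(w)v(w)^\top]=I$ and $\mathbb E[v'(w)v'(w)^\top]=I$. Since $d\ge nD^{k+2}$, the Bernstein parameters are
$$s^2=O\Big(\frac{nD^{k+2}\log^4D}d\Big)=O(\log^4D),\qquad R=O\Big(\frac{\sqrt n\,D^{k+1}\log^2D}d\Big)=o(1).$$
The sampling error is thus $O(\log^{5/2}D)$.

Both errors are $o(\log^3D)$. The top singular vectors of $J$ are therefore within $o(1)$ of the directions of $v(x_0)$ and $v'(x_0)$, up to sign. Reshape either vector so that one block indexes the rows. The top left singular vector of the resulting matrix gives that block's direction up to sign, and multiplying by $\sqrt{D_0}$ recovers the block. ∎
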